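# Universal Near Minimaxity without Unconditional Bases

Claude

*Autonomous unpublished manuscript*

ABSTRACT We ask when one estimator can be nearly minimax for many losses and many a priori classes at once. Consider $m$ problems, each consisting of a convex class and a seminorm loss, in a finite-dimensional Gaussian linear model with known noise level $\sigma$. Prescribed errors can be achieved together, with probability $1-\alpha$, if each can be achieved separately and all can be achieved together against deterministic noise of Euclidean length $\sigma\sqrt{\log(6m/\alpha)}$. For $m\ge2$ and $\alpha<m^{-4}$ the converse holds. Both statements are up to absolute constants, whatever the dimension. We apply this to the Besov scale of any accretive matrix with $L^p$-bounded resolvents, for example minus the generator of any finite irreducible Markov chain. With $n$ direct observations, $O(\log n)$ resolution levels, bounded smoothness indices and radii in a polynomial range, one estimator is with high probability within a factor $O(\sqrt{\log\log n})$ of minimax for all Besov classes and losses with exponents $p,q\ge1$ in the range of the resolvent bound. We also characterize, up to a factor $\sqrt{\log m}$, the families of seminorm balls for which the losses may be arbitrary, and give a version for sampling from a finite alphabet.

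## 1 Introduction

A minimax estimator is designed for one class and one measure of error, while its user is seldom sure of either. Consider the linear model

$$y=Af+\sigma z. \tag{1}$$

Here $f$ belongs to a finite-dimensional real vector space $E$, the linear map $A$ takes $E$ into a Euclidean space $(H,\|\cdot\|_2)$, $z$ is standard Gaussian in $H$, and $\sigma$ is known.

For regression at $n$ equispaced points, Donoho, Johnstone, Kerkyacharian & Picard (1997) proved that soft thresholding of wavelet coefficients is within logarithmic factors of minimax over the Besov and Triebel scales of classes and losses. Their proof compares Gaussian noise with deterministic noise that is bounded in each coordinate. It requires a basis that is unconditional for all the classes and all the losses. This leaves open what decides the existence of such an estimator when there is no such basis.

We answer this question for convex classes. A *problem* is a pair $(K,N)$, where $K\subset E$ is nonempty, closed and convex, and $N$ is a seminorm. Its minimax risk, with randomized estimators allowed, is

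$$R(K,N)=\inf_{\hat f}\sup_{f\in K}\mathbb E\,N(\hat f-f).$$

Fix problems $(K_i,N_i)$, $i=1,\dots,m$. Call a number $\rho_i$ *separately achievable* if some estimator has $N_i(\hat f-f)\le\rho_i$ with probability at least $1/2$, for every $f\in K_i$. One may always take $\rho_i=3R(K_i,N_i)$. We combine the separate estimators as follows.

1. Split $y$ into two independent copies. Apply each estimator to many random perturbations of the first copy. Each result defines a convex subset of $H$ that may contain $Af$.

2. From the second copy, compute one point $u\in H$ that is near *every* one of these sets that does contain $Af$.

3. Treat $u$ as data with deterministic error, and apply an optimal recovery rule.

The noise in $y$ has length about $\sigma\sqrt{\dim H}$. After step 2, the length that must be allowed for is about $\sigma\sqrt{\log m}$.

**Definition.** Errors $r=(r_1,\dots,r_m)$ are *attainable at level $\alpha$* if one estimator satisfies, for every $f\in E$,

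$$P\{N_i(\hat f-f)\le r_i\ \text{ for all } i \text{ with } f\in K_i\}\ge1-\alpha .$$

They are *recoverable at noise $\delta$* if one map $T:H\to E$ satisfies, for every $i$,

$$g\in K_i,\quad \|u-Ag\|_2\le\delta\quad\Longrightarrow\quad N_i(T(u)-g)\le r_i .$$

For $0<\alpha<1$ put

$$\delta_+=10\,\sigma\sqrt{\log(6m/\alpha)},\qquad \delta_-=\sigma\sqrt{\tfrac12\log(1/\alpha)} . \tag{2}$$

**Theorem 1** *Take any $m$ problems in model (1).*

*[1] If each $\rho_i$ is separately achievable and $r$ is recoverable at noise $\delta_+$, then $r+4\rho$ is attainable at level $\alpha$.*

*[2] If $m\ge2$ and $r$ is attainable at a level $\alpha<m^{-4}$, then each $r_i$ is separately achievable, and $3r$ is recoverable at noise $\delta_-$.*

In the range of [2] we have $\delta_+\le20\delta_-$. So the two necessary conditions in [2] imply that $7r$ is attainable at noise level $\sigma/20$.

Our main application is a scale of function spaces for which no basis is given. Let $V$ be a finite set with weights $\mu_x\ge1$, let $n=\sum_x\mu_x$, and take $E=H=L^2(\mu)$. For $A=I$ and integer weights, (1) is regression with $\mu_x$ observations at site $x$. Let $\Delta$ be a linear operator on $E$ and let $\mathcal P\subset[1,\infty]$ contain $2$. Assume that

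$$\langle\Delta f,f\rangle\ge0\quad(f\in E),\qquad \|(I+t\Delta)^{-1}\|_{p\to p}\le B\quad(t>0,\ p\in\mathcal P). \tag{3}$$

If $-\Delta$ generates a Markov chain with invariant measure $\mu$, reversible or not, then (3) holds with $B=1$ and $\mathcal P=[1,\infty]$. This includes the Laplacian of every weighted graph.

Fix integers $J,\nu\ge1$, write $G_j=(I+4^{-j}\Delta)^{-1}$, and set

$$D_0=G_0^\nu,\qquad D_j=G_j^\nu(I-G_j)^\nu\quad(0<j<J),\qquad D_J=(I-G_J)^\nu .$$

The *Besov norms*, in resolvent form (compare Komatsu 1967), are

$$\|f\|_{s,p,q}=\big\|\big(2^{js}\|D_jf\|_p\big)_{j=0}^J\big\|_{\ell^q},\qquad |s|\le\nu,\quad p\in\mathcal P,\quad 1\le q\le\infty. \tag{4}$$

For a seminorm $N$, let $\kappa(N)\in[1,\infty]$ be the least constant such that $N(\sum_j\pm D_jf)\le\kappa(N)N(f)$ for all $f$ and all signs.

**Theorem 2** *Assume (3). Let $\ell\ge\max(3,J,\log n)$ and $\gamma=\sqrt{\log(\ell/\alpha)}$, and fix any list of at most $\ell$ further seminorms. Let $\mathcal K$ consist of the balls of the norms (4) with radii between $\sigma e^{-\ell}$ and $\sigma e^{\ell}$. Suppose either that $A=I$, or that $A$ commutes with $\Delta$ and $\mathcal K$ is restricted to one value of $p$.*

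*There is one estimator such that, for every $f$, with probability at least $1-\alpha$ the following hold for all $K\in\mathcal K$ containing $f$.*

*[1] $\hat f\in CK$, and $N(\hat f-f)\le C\gamma\,R(K,N)$ for every Besov norm $N$.*

*[2] $N(\hat f-f)\le C\gamma\min\{\kappa(N),\sqrt J\}\,R(K,N)$ for every $N$ in the list.*

*The constant $C$ depends only on $\nu$ and $B$. In this generality, $\gamma$ cannot be replaced in [1] by a smaller power of $\log(\ell/\alpha)$.*

**Remarks:**

If $J=O(\log n)$, take $\ell=(\log n)^2$ and $\alpha=1/\log n$. The factor in [1] is then $O(\sqrt{\log\log n})$. With $\ell=n$, the list can contain the error at every site, and [2] gives a factor $O(\log n)$. The commuting case covers deconvolution on a discrete torus with an arbitrary kernel. The proof does not need the values of the minimax risks.

For Markov generators and $1<p<\infty$, $\kappa(\|\cdot\|_p)$ is bounded in terms of $p$ and $\nu$. Indeed, for a positive contraction semigroup $e^{-t\Delta}$ on $L^p$ and rational $F$, transference gives $\|F(\Delta)\|_{p\to p}\le C_p\sup_{|\arg\lambda|<3\pi/4}|F(\lambda)|$ (Hieber & Prüss 1998).

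We do not treat the nonconvex cases $p<1$ or $q<1$, which Donoho et al. include. Our procedure calls the separate estimators as subroutines, and we make no claim about their running time.

For one linear functional, the link with optimal recovery is due to Donoho (1994), and Cai & Low (2005) describe adaptation by moduli of continuity between pairs of classes. For one general loss, Lepskii (1991) and Juditsky & Nemirovski (2022) adapt by pairwise comparisons; the latter treat arbitrary finite unions of convex compact sets. When the loss varies, conditions on pairs of problems no longer suffice, as Section 5 shows.

Compatibility of particular losses is studied by Bickel & Ritov (2003), Cai, Low & Zhao (2007) and Schmidt-Hieber (2013). Besov theory on general spaces has relied on volume doubling and Gaussian heat kernel bounds (Cleanthous et al. 2020). On arbitrary graphs, Göbel, Blanchard & von Luxburg (2014) give a quadratic oracle inequality for thresholding in a frame.

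## 2 Approaching Many Convex Sets at Once

The next lemma is step 2 of the procedure. We are not told which sets contain the mean, and the sets may be far too large for the mean itself to be estimated accurately.

**Lemma 3** *Let $C_1,\dots,C_k$ be nonempty compact convex subsets of $H$, and observe $x=\theta+z$. There is a randomized statistic $u$ such that, for every $\theta$,*

$$\mathbb E\sum_{i:\,\theta\in C_i}\exp\{\operatorname{dist}(u,C_i)^2/16\}\le k. \tag{5}$$

The closest result known to us is that of Bousquet, Kane & Moran (2019), improved by Bousquet et al. (2021). They find a distribution that is nearly as close as the truth, in total variation, to each of finitely many candidates. The proof below uses exponential weights, with each forecast chosen in the manner of Blackwell (1956) and Vovk, Takemura & Shafer (2005). Splitting a Gaussian observation is standard in aggregation (Nemirovski 2000).

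Proof: Let a ball of diameter $D$ contain all the sets, and take a positive integer $Q\ge2D^2$. We may assume that $\theta$ lies in this ball, since otherwise the sum is empty. With independent standard Gaussian vectors $\xi_1,\dots,\xi_Q$, put $x_t=x+\sqrt Q(\xi_t-\bar\xi)$. Then $x_t=\theta+\sqrt Q\,z_t$, where the $z_t$ are independent and standard Gaussian.

Start with weights $w_i=1$. At step $t$, let $u_t$ be the minimizer of least norm of the convex, coercive, differentiable function $\sum_iw_i\operatorname{dist}(\cdot,C_i)^2$. Let $u_t+d_{it}$ be the projection of $u_t$ on $C_i$. The gradient vanishes at $u_t$, so

$$\sum_iw_id_{it}=0. \tag{6}$$

In particular $u_t$ is an average of its projections, and lies in the ball. Now multiply $w_i$ by

$$\exp\Big\{\frac{\langle d_{it},x_t-u_t\rangle}{2Q}-\frac{\|d_{it}\|_2^2}{4Q}\Big\}. \tag{7}$$

After $Q$ steps, return $u=Q^{-1}\sum_tu_t$.

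Put $a_i=\langle d_{it},\theta-u_t\rangle/(2Q)$. The choice of $Q$ gives $|a_i|\le1/4$ and $a_i^2\le\|d_{it}\|_2^2/(8Q)$. Given the past, the mean of (7) is therefore

$$\exp\{a_i-\|d_{it}\|_2^2/(8Q)\}\le e^{a_i-a_i^2}\le1+a_i .$$

By (6), $\sum_iw_ia_i=0$. Hence the final weights satisfy $\mathbb E\sum_iw_i\le k$.

Suppose that $\theta\in C_i$. The projection inequality gives $\langle d_{it},\theta-u_t\rangle\ge\|d_{it}\|_2^2$. Write

$$X_i=Q^{-1}\sum_t\|d_{it}\|_2^2,\qquad Y_i=Q^{-1/2}\sum_t\langle d_{it},z_t\rangle .$$

Then the final weight obeys $w_i\ge\exp(X_i/4+Y_i/2)$. Also $w_i'=\exp(-Y_i/2-X_i/8)$ has mean one, because $d_{it}$ is determined before step $t$. Thus

$$e^{X_i/16}\le\sqrt{w_iw_i'}\le(w_i+w_i')/2.$$

By convexity, $\operatorname{dist}(u,C_i)^2\le X_i$. Summing over $i$ and taking expectations proves (5). □

## 3 Statistical Model: Upper Bounds

The following theorem converts random noise into deterministic noise. It assumes no relation among the problems.

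**Theorem 4** *Let each $\rho_i$ be separately achievable. There is a randomized statistic $u\in H$, with countably many values, such that for every $f$ the following holds with probability at least $1-\alpha$. For each $i$ with $f\in K_i$ there is $g_i\in K_i$ with*

$$N_i(g_i-f)\le4\rho_i,\qquad \|u-Ag_i\|_2\le\delta_+. \tag{8}$$

We use the reverse hypercontractive inequality of Borell (1982). If $z,v$ are independent standard Gaussian vectors, $h\ge0$, $q\le p<1$ and $0\le t^2\le(1-p)/(1-q)$, then

$$\big\|\mathbb E\big[h(tz+\sqrt{1-t^2}\,v)\mid z\big]\big\|_{L^q}\ge\|h(z)\|_{L^p}. \tag{9}$$

Proof: Adding and subtracting an independent copy of $\sigma z$ gives independent observations

$$y'=Af+\sqrt2\sigma z',\qquad y''=Af+\sqrt2\sigma z''.$$

Let $\hat f_i$ achieve $\rho_i$, and fix $f_i^0\in K_i$. For data $x=Af+2\sigma z$, use the estimate

$$2\hat f_i\big((x+Af_i^0)/2\big)-f_i^0 .$$

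If $f\in K_i$, then $(f+f_i^0)/2\in K_i$. So this estimate has error at most $2\rho_i$ with probability at least $1/2$. Call that event a success.

Let $L=\lceil(6m/\alpha)^2\rceil$. Apply the estimate to $y'+\sqrt2\sigma v_l$, $l=1,\dots,L$, with independent standard Gaussian $v_l$ and independent internal randomizations. Call the results $c_{il}$.

Suppose that $f\in K_i$. Given $y'$, the trials succeed independently, with a common probability $\pi_i$. Apply (9) with $t^2=1/2$, $p=1/4$ and $q=-1/2$, taking for $h$ the probability of success given the total standardized noise. Since $0\le h\le1$ and $\mathbb Eh\ge1/2$, we have $\|h\|_{L^{1/4}}\ge1/16$. Therefore $\mathbb E\pi_i^{-1/2}\le4$. As $e^{-x}\le\frac12x^{-1/2}$,

$$P\{\text{all }L\text{ trials fail}\}\le\mathbb Ee^{-L\pi_i}\le2/\sqrt L\le\alpha/(3m). \tag{10}$$

Choose a closed ball $\mathcal B$ about $y'$, of fixed radius, that contains $Af$ with probability at least $1-\alpha/3$. Let $C_{il}$ be the closure of

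$$\mathcal B\cap A\{g\in K_i:\ N_i(g-c_{il})\le2\rho_i\}.$$

Conditionally on these sets, apply Lemma 3, rescaled, to the nonempty ones and to $y''$. (If all are empty, take $u=0$.) By Markov's inequality, outside an event of probability $\alpha/3$, every $C_{il}$ containing $Af$ satisfies

$$\operatorname{dist}(u,C_{il})\le4\sqrt2\,\sigma\sqrt{\log(3mL/\alpha)}\le4\sqrt6\,\sigma\sqrt{\log(6m/\alpha)} .$$

Since $4\sqrt6<10$, we can round $u$ to a fine lattice and keep these distances strictly below $\delta_+$.

The exceptional events have total probability at most $\alpha$. Outside them, each $i$ with $f\in K_i$ has a successful trial $l$, and $Af\in C_{il}$. Hence there is $g_i\in K_i$ with $N_i(g_i-c_{il})\le2\rho_i$ and $\|u-Ag_i\|_2\le\delta_+$. This gives (8). □

**Proof of Theorem 1 [1].** Take $\hat f=T(u)$, which is measurable because $u$ has countably many values. On the event (8),

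$$N_i(\hat f-f)\le N_i(T(u)-g_i)+N_i(g_i-f)\le r_i+4\rho_i.\qquad\square$$

## 4 Statistical Model: Lower Bounds

**Proof of Theorem 1 [2].** Separate achievability is immediate. Fix $u\in H$, and let $P_u$ be the law of data $u+\sigma z$. If $g\in K_i$ and $\|u-Ag\|_2\le\delta_-$, then $dP_u/dP_{Ag}$ has second moment at most $\exp(\delta_-^2/\sigma^2)=\alpha^{-1/2}$ under $P_{Ag}$. By Cauchy–Schwarz,

$$P_u\{N_i(\hat f-g)>r_i\}\le\alpha^{1/4}<1/m. \tag{11}$$

For each $i$ that admits such a $g$, choose one and call it $g_i$. By (11), some realization of $\hat f$ satisfies $N_i(\hat f-g_i)\le r_i$ for all these $i$. Define $T(u)$ to be that realization.

If $g$ is another admissible point of $K_i$, apply (11) to $g$ and to $g_i$. Since $m\ge2$, the two favorable events intersect, and $N_i(g-g_i)\le2r_i$. Hence $N_i(T(u)-g)\le3r_i$. □

To compare recovery errors with minimax risks, we use a form of the classical hypercube bound in which the edges need not be orthogonal.

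**Lemma 5** *Suppose that $f_0+\sum_j\pm h_j\in K$ for all choices of signs, and that $\|\sum_ja_jAh_j\|_2^2\le\sigma^2\sum_ja_j^2$ for all real $(a_j)$. Then, with independent random signs $\varepsilon_j$,*

$$R(K,N)\ge0.3\;\mathbb E\,N\Big(\sum_j\varepsilon_jh_j\Big).$$

Proof: Use the prior $f=f_0+\sum_j\varepsilon_jh_j$, and write $\Gamma a=\sum_ja_jAh_j$. The data can be simulated from $\varepsilon+z'$, with $z'$ standard Gaussian: apply $\Gamma$, then add $Af_0$ and independent noise of covariance $\sigma^2I-\Gamma\Gamma^*$.

The densities of $N(1,1)$ and $N(-1,1)$ have overlap $\beta=2\Phi(-1)>0.3$. So $\varepsilon+z'$ can in turn be simulated from a message that hides each sign independently with probability $\beta$ and reveals the others. Let $S$ be the hidden set. Given the message, $f$ is symmetric about its conditional mean. By the triangle inequality, every estimator has Bayes risk at least $\mathbb E N(\sum_{j\in S}\varepsilon_jh_j)$. Jensen's inequality in $S$ bounds this below by $\beta\,\mathbb EN(\sum_j\varepsilon_jh_j)$. □

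Define the modulus of continuity

$$\omega(\delta)=\sup\{N(f-g):\ f,g\in K,\ \|A(f-g)\|_2\le\delta\}.$$

Convexity gives $\omega(t\delta)\le t\,\omega(\delta)$ for $t\ge1$. Lemma 5 with one sign gives $\omega(2\sigma)\le7R(K,N)$. Therefore

$$\omega(\delta)\le4(\delta/\sigma)R(K,N),\qquad\delta\ge2\sigma. \tag{12}$$

We can now justify the choice $\rho=3R$. If $R>0$, it follows from Markov's inequality. If $R=0$, then $N$ vanishes on $K-K$ by (12), and a constant estimator has no error.

Theorem 1 has content even for $m=1$. Let $T(u)$ be any point of $K$ consistent with $u$. Then, for every convex class and every seminorm, the error

$$12R(K,N)+\omega\big(20\sigma\sqrt{\log(6/\alpha)}\big)$$

is attainable at level $\alpha$. The confidence level enters only through the modulus.

## 5 Classes that Admit Arbitrary Losses

Let $\mathcal S$ be a family of seminorms on $E$. By a ball we mean a set $\{f:\|f\|\le b\}$, with $\|\cdot\|\in\mathcal S$ and $b>0$.

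**Definition.** $M_k$ is the infimum of the $M\ge1$ with the following property. Whenever $K_1,\dots,K_k$ are balls and $u$ is within distance $1$ of a point of each $AK_i$, there is $g\in M\bigcap_iK_i$ with $\|u-Ag\|_2\le M$.

$\Lambda_m$ is the infimum of the $\Lambda>0$ with the following property. For any $m$ problems whose classes are balls and whose losses are arbitrary seminorms, the errors $\Lambda R(K_i,N_i)$ are attainable at level $m^{-5}$.

The first quantity is geometric. It resembles the linear regularity constant of Bauschke & Borwein (1996), with dilation of the sets allowed. The second is the statistical cost of universality.

**Theorem 6** *For $m\ge2$ and an absolute constant $C$,*

$$(M_{m-1}-1)/3\ \le\ \Lambda_m\ \le\ CM_m\sqrt{\log m}.$$

Proof: By scaling, the distances $1$ and $M$ in the definition of $M_k$ may be replaced by $\delta$ and $M\delta$.

For the upper bound take $M>M_m$. Let $T(u)$ be the point supplied by the definition, applied to those $K_i$ that contain some $g$ with $\|u-Ag\|_2\le\delta_+$. For such a $g$, the vector $h=(T(u)-g)/(M+1)$ lies in $K_i$ and has $\|Ah\|_2\le\delta_+$. So the errors $(M+1)\omega_i(\delta_+)$ are recoverable. Apply Theorem 1 [1] and (12).

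For the lower bound take $\Lambda>\Lambda_m$. Let $K_1,\dots,K_{m-1}$ be balls, and let $g_i\in K_i$ satisfy $\|u-Ag_i\|_2\le\delta_-$. Put $W=(1+3\Lambda)\bigcap_iK_i$ and $d=\operatorname{dist}(u,AW)$. It suffices to show that $d<(1+3\Lambda)\delta_-$, so assume $d>0$. Choose a unit vector $e$ with $\langle e,u-Ag\rangle\ge d$ for all $g\in W$.

Pair each $K_i$ with the seminorm whose unit ball it is. The zero estimator shows that these problems have risk at most $1$. As the $m$-th problem, pair $K_1$ with the loss $|\langle e,A\,\cdot\rangle|$, whose risk is at most $\sigma$.

Theorem 1 [2] supplies $g=T(u)$ with $g-g_i\in3\Lambda K_i$ for each $i$, and with $|\langle e,A(g-g_1)\rangle|\le3\Lambda\sigma$. Thus $g\in W$. Since $\delta_->\sigma$,

$$d\le\langle e,u-Ag\rangle\le\delta_-+3\Lambda\sigma<(1+3\Lambda)\delta_- .\qquad\square$$

For example, let $A=I$ on $\mathbb R^k$, and let $\mathcal S$ consist of the absolute values of the coordinates. Clipping coordinates shows that $M_j\le\sqrt j$. Taking $u=(1,\dots,1)$ and very small radii shows that $M_k=\sqrt k$. So any two problems can be solved together within a constant factor, while some $k+1$ problems require a factor $(\sqrt k-1)/3$. These classes are solid and orthosymmetric. The assumption on the *losses* in Donoho et al. (1997) therefore cannot simply be dropped.

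## 6 Optimal Recovery in the Besov Scale

We now prove Theorem 2. Constants $C$ and $c>0$ depend only on $\nu$ and $B$. The filters below are rational functions of $\Delta$, so they commute with each other and with $A$.

### 6.1 A reproducing formula

Let $\varphi$ be the polynomial with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(x)$ proportional to $x^{3\nu}(1-x)^{3\nu}$. With $F_j=\varphi(G_j)$,

$$I=F_0+\sum_{0<j<J}(F_j-F_{j-1})+(I-F_{J-1}).$$

Number these terms $0,\dots,J$, and regard term $j$ as a rational function of $\lambda=4^{-j}\Delta$. The middle terms vanish to order at least $3\nu$ at both $0$ and $\infty$. The first does so at $\infty$, and the last at $0$. Hence the quotient of term $j$ by $D_j^3$ is bounded at infinity, with poles at most at $-1$ and $-1/4$. By partial fractions it is a polynomial $U_j$ in $G_j$ and $G_{j-1}$, whose degree and coefficients are bounded in terms of $\nu$. With $S_j=D_jU_j$,

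$$I=\sum_{j=0}^JS_jD_j^2. \tag{13}$$

By (3), the operators $D_j$, $U_j$ and $S_j$ have norm at most $C$ on $L^p$ for $p\in\mathcal P$.

**Lemma 7** *We have $\|D_j\|_{2\to2}\le1$. For the indices in (4), and any $w_0,\dots,w_J\in E$,*

$$\|D_kD_j\|_{p\to p}\le C4^{-\nu|j-k|}, \tag{14}$$

$$\Big\|\sum_jS_jw_j\Big\|_{s,p,q}\le C\big\|(2^{js}\|w_j\|_p)_j\big\|_{\ell^q}, \tag{15}$$

$$\Big\|\sum_jS_jw_j\Big\|_2^2\le C\sum_j\|w_j\|_2^2. \tag{16}$$

*Moreover $\kappa(\|\cdot\|_{s,p,q})\le C$.*

Proof: For $j<k$, the product $D_jD_k$ contains the $\nu$-th power of

$$G_j(I-G_k)=4^{j-k}(I-G_j)G_k .$$

This proves (14). Since $|s|\le\nu$, (15) follows by Young's inequality for sequences.

For accretive $\Delta$ and rational $F$, von Neumann's inequality states that $\|F(\Delta)\|_{2\to2}\le\sup_{\operatorname{Re}\lambda\ge0}|F(\lambda)|$. On this half-plane $|1+\lambda|\ge\max(1,|\lambda|)$. It follows that $\|D_j\|_{2\to2}\le1$ and, by summing geometric series, that $\|\sum_j\pm S_j\|_{2\to2}\le C$. Averaging over signs gives $\sum_j\|S_j^*v\|_2^2\le C\|v\|_2^2$, which is the dual form of (16).

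Finally, by (13),

$$D_i\sum_k\varepsilon_kD_kf=\sum_j\Big(\sum_k\varepsilon_kD_iD_kD_jS_j\Big)D_jf .$$

By (14), $D_iD_kD_j$ has norm at most $C4^{-\nu\max(|i-j|,|i-k|)}$ on $L^p$. The operator in parentheses thus has norm at most $C(1+|i-j|)4^{-\nu|i-j|}$. Young's inequality gives the bound on $\kappa$. □

### 6.2 Shrinkage at one level

Under Euclidean noise we threshold the small values and also clip the large ones. The result is a simultaneous near-minimizer, of the kind studied in interpolation theory (Kislyakov & Kruglyak 2013).

**Lemma 8** *For $w\in L^2(\mu)$ and $\delta>0$ there is $w'$ with $\|w'-w\|_2\le3\delta$ such that*

$$\|g-w\|_2\le\delta\quad\Longrightarrow\quad\|w'\|_p\le2\|g\|_p\ \text{ for all }1\le p\le\infty .$$

Proof: If $\|w\|_2\le2\delta$, take $w'=0$. Otherwise choose $a,t>0$ with

$$\|(|w|-a)_+\|_2=\|\min(|w|,t)\|_2=2\delta,$$

and put $w'=\operatorname{sgn}(w)\min\{a,(|w|-t)_+\}$. Then $|w-w'|=\max\{(|w|-a)_+,\min(|w|,t)\}$, which has norm at most $2\sqrt2\,\delta$.

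Let $\|g-w\|_2\le\delta$ and $e=|g-w|$. Both $(|g|-a)_+$ and $\min(|g|,t)$ have $L^2$ norm at least $\delta$. In particular $\|w'\|_\infty\le a\le\|g\|_\infty$. For $2\le p<\infty$, use $|w'|\le|g|+\min(e,a)$ and

$$\|\min(e,a)\|_p^p\le a^{p-2}\delta^2\le a^{p-2}\|(|g|-a)_+\|_2^2\le\|g\|_p^p .$$

For $1\le p\le2$, use $|w'|\le|g|+(e-t)_+$ and

$$\|(e-t)_+\|_p^p\le t^{p-2}\delta^2\le t^{p-2}\|\min(|g|,t)\|_2^2\le\|g\|_p^p.\qquad\square$$

### 6.3 The recovery rule

Fix $\delta\ge2\sigma$. If $A=I$, obtain $w_j$ by applying Lemma 8 to $D_ju$. In the commuting case, let $w_j$ minimize $\|w\|_p$ subject to $\|Aw-D_ju\|_2\le\delta$, with $w_j=0$ if the constraint cannot be met. In both cases put

$$T(u)=\sum_jS_jD_jw_j .$$

**Proposition 9** *Let $K$ be any Besov ball, with the prescribed $p$ in the commuting case. If $g\in K$ and $\|u-Ag\|_2\le\delta$, then $T(u)\in CK$, and for every seminorm $N$,*

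$$N(T(u)-g)\le C\,(\delta/\sigma)\min\{\kappa(N),\sqrt J\}\,R(K,N).$$

Proof: We have $\|D_ju-AD_jg\|_2\le\delta$. So, in either case, $e_j=w_j-D_jg$ satisfies

$$\|e_j\|_p\le3\|D_jg\|_p,\qquad\|Ae_j\|_2\le4\delta .$$

By (13), the error is $h=T(u)-g=\sum_jS_jD_je_j$. From (15), (14) and (16) respectively,

$$h\in CK,\qquad\max_j\|D_jAh\|_2\le C\delta,\qquad\|Ah\|_2\le C\sqrt J\,\delta. \tag{17}$$

The first relation gives $T(u)\in CK$, after enlarging $C$. The first and third give $N(h)\le C\omega(\sqrt J\delta)$, and (12) yields the bound with $\sqrt J$.

For the other bound put $h_j=c(\sigma/\delta)S_jD_jh$. If $c$ is small enough, (15) and (17) show that $\sum_j\pm h_j\in K$. Likewise (16) and (17) show that $\|\sum_ja_jAh_j\|_2^2\le\sigma^2\sum_ja_j^2$. Lemma 5 now gives

$$\mathbb E\,N\Big(\sum_j\varepsilon_jS_jD_jh\Big)\le C(\delta/\sigma)R(K,N).$$

By (13),

$$h=\mathbb E\Big[\Big(\sum_k\varepsilon_kD_k\Big)\sum_j\varepsilon_jS_jD_jh\Big].$$

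Jensen's inequality and the definition of $\kappa(N)$ finish the proof. □

### 6.4 Risk upper bound

The norm (4) changes by at most an absolute factor when each of $s$, $1/p$ and $1/q$ changes by at most $1/\ell$. This uses $J\le\ell$, $\log n\le\ell$, and

$$\|v\|_{p_2}\le\|v\|_{p_1}\le n^{1/p_1-1/p_2}\|v\|_{p_2},\qquad p_1\le p_2.$$

Choose $1/\ell$-nets of the admissible indices, and dyadic radii. We obtain at most $C\ell^4$ balls such that each $K\in\mathcal K$ satisfies $K\subset K'\subset CK$ for one of them. We also obtain at most $C\ell^3$ norms such that every Besov norm is within a constant factor of one of them. Adding the given list of losses and forming all pairs gives $m\le C\ell^7$ problems. Hence $\delta_+\le C\sigma\gamma$.

These replacements change minimax risks only by constant factors. Indeed, rescaling the data and adding noise shows that $R(tK,N)\le tR(K,N)$ for $t\ge1$.

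Take $u$ from Theorem 4 with $\rho_i=3R(K_i,N_i)$, and put $\hat f=T(u)$ with $\delta=\delta_+$. On the event (8), apply Proposition 9 to each $g_i$. Since $\kappa(N)\le C$ for Besov norms, this proves [1] and [2] of Theorem 2.

### 6.5 Risk lower bound

It remains to show that the power of the logarithm cannot be lowered. Take $V=\{0,\dots,J\}$, $\mu_x=1$, $A=I$ and $\Delta=\operatorname{diag}(4^x)$. Let $\nu=1$, $\ell=2J$ and $\alpha=1/4$, with $J$ large. Then (3) holds with $B=1$. The filter $D_j$ multiplies coordinate $x$ by a number comparable to $4^{-|j-x|}$, so

$$\|f\|_{s,2,\infty}\asymp\max_x2^{xs}|f_x|,\qquad|s|\le1 .$$

Fix $0<\eta<1$ and use the loss $N=\|\cdot\|_{\eta,2,\infty}$. Put $a=\sigma\sqrt{(\log J)/2}$. Let $K_x$ be the smallest ball of $\|\cdot\|_{1,2,\infty}$ containing $ae_x$, where $e_x$ is the $x$-th coordinate vector. Its radius is comparable to $a2^x$, so $K_x\in\mathcal K$. Keeping the coordinates of $y$ up to $x+\log_2(a/\sigma)$ and setting the rest to zero gives

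$$R(K_x,N)\le C_\eta\,2^{x\eta}\sigma(a/\sigma)^\eta .$$

Suppose that an estimator satisfies the error bound in [1] with a factor $\Lambda\le\log J$ in place of $C\gamma$. Apply that bound at $f=0$, to the ball of $\|\cdot\|_{1,2,\infty}$ of radius $\sigma e^{-\ell}$. It shows that $\max_x|\hat f_x|\le a/2$ with probability at least $3/4$.

The uniform mixture of the laws at the points $ae_x$ has $\chi^2$ divergence $(e^{a^2/\sigma^2}-1)/(J+1)\to0$ from the law at $0$. So for some $x$, when $f=ae_x$, we have $|\hat f_x|\le a/2$ with probability above $1/2$. On that event $N(\hat f-f)\ge c\,2^{x\eta}a$. The event meets the one on which the error bound holds, and therefore

$$\Lambda\ge c_\eta(\log J)^{(1-\eta)/2}.$$

As $\eta$ is arbitrary, the proof of Theorem 2 is complete. □

## 7 Translation into Density Estimation

Let the data be independent draws from a distribution $p$ on a finite set $\mathcal X$. A problem now consists of a nonempty closed convex set $K_i$ of distributions and a seminorm $N_i$ on $\mathbb R^{\mathcal X}$. In the definition of recoverability, $u$ is a distribution and $\|u-Ag\|_2$ is replaced by the Hellinger distance $d(u,g)$, where

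$$d(u,g)^2=\sum_x\big(\sqrt{u(x)}-\sqrt{g(x)}\big)^2 .$$

No constant below depends on the size of $\mathcal X$.

**Theorem 10** *[1] Suppose that each problem has an estimator from $n$ draws whose error is at most $\rho_i$ with probability at least $1-\alpha/(2m)$, uniformly over $K_i$. If $r$ is recoverable at noise $12\sqrt{\log(2m^2/\alpha)/n}$, then $r+2\rho$ is attainable at level $\alpha$ from $2n$ draws.*

*[2] Suppose that $m\ge2$ and that $p\le bp'$ pointwise for all $p,p'\in\bigcup_iK_i$. If $r$ is attainable from $n$ draws at a level $\alpha<m^{-4}$, then $3r$ is recoverable at noise $\sqrt{\log(1/\alpha)/(32bn)}$.*

Proof: From the first $n$ draws form $C_i=\{g\in K_i:N_i(g-\hat p_i)\le\rho_i\}$, and discard the empty sets. With probability at least $1-\alpha/2$, we have $p\in C_i$ whenever $p\in K_i$. Condition on these sets. Write $p\phi$ for the mean of a function $\phi$ under $p$, and start with weights $w_i=1$.

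Before each remaining draw, take a saddle point of

$$\sum_iw_i\big[\,p_i(2\phi_i-\phi_i^2)-q(2\phi_i+\phi_i^2)\,\big].$$

The minimum is over distributions $q$ and $p_i\in C_i$, and the maximum is over $\phi_i\in[-1,1]^{\mathcal X}$. The expression is linear in the first group of variables and concave in the second, so a saddle point exists. At it, $\phi_i=(p_i-q)/(p_i+q)$ wherever $p_i+q>0$. The $i$-th bracket then equals

$$\tau_i=p_i\phi_i^2+q\phi_i^2=\sum_x\frac{(p_i(x)-q(x))^2}{p_i(x)+q(x)}\ \ge\ d(p_i,q)^2 .$$

Put $\psi_i=2\phi_i+\phi_i^2-q(2\phi_i+\phi_i^2)$, so that $|\psi_i|\le4$. Optimality of $q$ gives $\sum_iw_i\psi_i(x)\le0$ for every $x$. If $p\in C_i$, optimality of $p_i$ gives $p\psi_i\ge\tau_i+2p\phi_i^2$, and consequently

$$p\psi_i^2\le18(p\phi_i^2+q\phi_i^2)\le18\,p\psi_i .$$

On seeing the draw $X$, multiply $w_i$ by $1+\psi_i(X)/72$. The total weight never increases, so $w_i\le m$ throughout. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, for $p\in C_i$ we have

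$$p\big[(1+\psi_i/72)^{-1}\big]\le1-p\psi_i/144\le e^{-\tau_i/144}.$$

Indexing the steps by $t$, it follows that $w_i^{-1}\exp(\sum_t\tau_{it}/144)$ is a supermartingale. Hence $\mathbb E\exp(\sum_t\tau_{it}/144)\le m$.

Let $u$ and $g_i\in C_i$ be the averages of the successive values of $q$ and $p_i$. By joint convexity, $d(g_i,u)^2\le n^{-1}\sum_t\tau_{it}$. With probability at least $1-\alpha/2$, all $i$ with $p\in C_i$ therefore satisfy

$$d(g_i,u)^2\le144\log(2m^2/\alpha)/n,\qquad N_i(g_i-p)\le2\rho_i .$$

The estimator $T(u)$ proves [1].

For [2], let $\delta$ be the stated noise and fix $u$. Choose a member $p_0$ of $\bigcup_iK_i$ within $\delta$ of $u$; if there is none, $T(u)$ is arbitrary. Any other such member $g$ has

$$\chi^2(p_0\|g)\le4b\,d(p_0,g)^2\le16b\delta^2.$$

So the likelihood ratio for $n$ draws has second moment at most $e^{16bn\delta^2}=\alpha^{-1/2}$. The proof of Theorem 1 [2] now applies with $p_0^{\otimes n}$ in place of $P_u$. □
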